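# TWO SHARP THRESHOLDS FOR ESCAPING SADDLE POINTS UNDER SECOND-ORDER DATA HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each client's Hessian is within $\delta$ of the average Hessian, SABER finds a point with small gradient at a communication cost that involves no smoothness constant. We ask whether this remains possible if the point must also satisfy $\nabla^2f\succeq-\gamma I$. With local computation treated as free, the answer changes at exactly $\gamma=2\delta$, and the cost changes again at exactly $\gamma=\delta$.

For $\gamma>2\delta$, a minibatch variant of SABER needs $O(1+\delta\Delta/\varepsilon^2)$ rounds, where $\Delta$ is the initial gap and $\varepsilon$ the gradient tolerance. For any fixed $\gamma/\delta<2$, every protocol with messages of polynomial length needs $\widetilde\Omega(\sqrt d)$ rounds in dimension $d$. If $\nabla^2f$ is also $\rho$-Lipschitz, let $T=\rho^2\Delta/\gamma^3$. For fixed $\gamma/\delta>1$, exact local minimization and the exchange of Hessians reduce the additional cost to $O(\sqrt T)$ rounds. For fixed $\gamma/\delta<1$, $\Omega(T)$ rounds are necessary in polynomially large dimension, and $O(T)$ additional rounds suffice. The upper bounds use exact arithmetic. The lower bounds hold for arbitrary randomized two-client protocols with bounded message length.

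## 1 INTRODUCTION

We consider the federated problem

$$\min_{\mathbf w\in\mathbb R^d}\ f(\mathbf w)\stackrel{\text{def}}{=}\frac1M\sum_{m=1}^Mf_m(\mathbf w),$$

where only client $m$ knows $f_m$. Mishchenko et al. (2024) analyze their method, SABER, under second-order heterogeneity $\delta$. Their proof never uses smoothness of $f$, because the local solver absorbs whatever curvature the clients share.

A point with small gradient may be a saddle point. Methods that avoid saddles pay for a further constant, the Lipschitz constant $\rho$ of the Hessian. This leads to our question:

*How much negative curvature can local computation remove without communication that depends on $\rho$?*

Let $\gamma$ be the negative curvature we tolerate, and let $T=\rho^2\Delta/\gamma^3$. The table gives our bounds on the number of rounds. Constants may depend on $\gamma/\delta$, the upper bounds omit an additive $O(1+\delta\Delta/\varepsilon^2)$, and the lower bounds are shown for messages of $\mathrm{poly}(d)$ bits.

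| Tolerance | Upper bound | Lower bound for all protocols |
|---|---|---|
| $\gamma>2\delta$ | $0$ | |
| $\delta<\gamma<2\delta$ | $O(\sqrt T)$ | $\Omega(\log T/\log\log T)$; $\widetilde\Omega(\sqrt d)$ if $\rho$ is unrestricted |
| $\gamma<\delta$ | $O(T)$ | $\Omega(T)$ |

The two thresholds have different causes. A proximal weight just above $\delta$ guarantees descent. At a minimizer of the resulting subproblem, the client's curvature is at least about $-\delta$, so the global curvature is at least about $-2\delta$.

For the second threshold, suppose that $f$ drops by $\gamma r^2/2$ at distance $r$. Then some client sees such a drop in its gradient-corrected loss. Any such drop that a client sees is a true drop of at least $(\gamma-\delta)r^2/2$. For $\gamma>\delta$, clients can therefore skip long chains of saddles.

Our main contribution is to show that no protocol improves either constant.

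## 2 RELATED WORK

**Second-order heterogeneity.** SABER combines a corrected proximal subproblem, as in DANE (Shamir et al., 2014), with the PAGE estimator (Li et al., 2021). Jiang et al. (2025) analyze such subproblems for every proximal weight above $\delta$. These nonconvex guarantees concern the gradient only. Our Lemmas 1 and 2 adapt the analysis of SABER.

**Escaping saddle points.** Cubic regularization (Nesterov & Polyak, 2006) spends $O(T)$ iterations on the curvature condition. The closest federated work is that of Murata & Suzuki (2022), who use Hessian heterogeneity to save communication at tolerance $\gamma=\sqrt{\rho\varepsilon}$. For a prescribed $\gamma$, their guarantee is still quadratic in $\rho$. Zhou (2026) studies the oracle complexity of finding approximate local minima of finite sums.

**Lower bounds.** Arjevani et al. (2020) use chains of saddles to prove oracle lower bounds. The multi-round lower bounds under similarity of Arjevani & Shamir (2015) and Patel et al. (2022) restrict the algorithm to a linear span or a support pattern. These arguments do not cover a client that inspects its whole loss. Babichenko et al. (2019) prove communication lower bounds for discrete local search, without a similarity constraint. We know of no earlier lower bound for the curvature condition under similarity against arbitrary protocols.

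We borrow two tools. Lemma 3 is a variant of pointer chasing (Nisan & Wigderson, 1993). Exponentially many nearly orthogonal directions, each with a flat zone near the origin, appear in Feldman (2016).

## 3 SETTING

**Assumption 1.** Each $f_m$ is twice continuously differentiable, $f(\mathbf w_0)-\inf f\le\Delta$ for $\mathbf w_0=0$, and

$$\|\nabla^2f_m(\mathbf w)-\nabla^2f(\mathbf w)\|\le\delta\qquad\text{for all }m\text{ and }\mathbf w.$$

**Assumption 2** (used only where stated). The Hessian $\nabla^2f$ is $\rho$-Lipschitz.

All parameters are positive. We call $\mathbf w$ an *$(\varepsilon,\gamma)$-point* if $\|\nabla f(\mathbf w)\|\le\varepsilon$ and $\nabla^2f(\mathbf w)\succeq-\gamma I$.

In a round, clients simultaneously broadcast messages that depend on their own losses, on earlier messages, and on shared randomness. This includes any protocol run through a server that holds no data. Local computation is free.

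Our upper bounds exchange real vectors or matrices, and we do not analyze rounding. A lower bound has to limit message length, since otherwise a client could send its entire loss. An *$(R,B)$-protocol* has two clients and $R\ge1$ rounds of $B$-bit messages, after which a designated client outputs a point. The lower bounds extend to every even $M$ by duplicating the clients, with $B$ counting the bits sent by each half.

## 4 ALGORITHMS

### 4.1 TOLERANCE ABOVE $2\delta$

Fix $\theta\in(0,1]$. Given a point $\mathbf w$ and a gradient estimate $\mathbf v$, client $m$ forms the SABER subproblem

$$\phi(\mathbf x)=f_m(\mathbf x)+\langle\mathbf v-\nabla f_m(\mathbf w),\mathbf x-\mathbf w\rangle+\frac{(1+\theta)\delta}{2}\|\mathbf x-\mathbf w\|^2.\tag{1}$$

A *local step* returns any local minimizer $\mathbf w^+$ of $\phi$ with $\phi(\mathbf w^+)\le\phi(\mathbf w)$.

**Lemma 1.** Under Assumption 1, $\phi$ attains its minimum. Every local step satisfies $\nabla^2f(\mathbf w^+)\succeq-(2+\theta)\delta I$ and

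$$f(\mathbf w^+)-f(\mathbf w)\le\phi(\mathbf w^+)-\phi(\mathbf w)-\frac{\|\nabla f(\mathbf w^+)\|^2}{24\delta}-\frac{\theta\delta}{8}\|\mathbf w^+-\mathbf w\|^2+\frac{3}{\theta\delta}\|\nabla f(\mathbf w)-\mathbf v\|^2.$$

The analysis of SABER takes a proximal weight of at least $4\delta/\sqrt p$, where $p$ is the probability of a full gradient. This certifies only $\gamma=(1+4/\sqrt p)\delta$. Minibatching lets us lower the weight.

**Algorithm 1.** Set $b=\lceil5\sqrt M/\theta\rceil$, $p=\min\{1,b/M\}$ and $\mathbf v_0=\nabla f(\mathbf w_0)$. For $k=0,1,\dots$:

1. Any one client takes a local step from $(\mathbf w_k,\mathbf v_k)$, producing $\mathbf w_{k+1}$.
2. With probability $p$, set $\mathbf v_{k+1}=\nabla f(\mathbf w_{k+1})$. Otherwise, draw independent uniform clients $j_1,\dots,j_b$ and set
$$\mathbf v_{k+1}=\mathbf v_k+\frac1b\sum_{i=1}^b\big(\nabla f_{j_i}(\mathbf w_{k+1})-\nabla f_{j_i}(\mathbf w_k)\big).$$

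**Lemma 2.** Under Assumption 1, the error $\mathbf e_k=\nabla f(\mathbf w_k)-\mathbf v_k$ satisfies

$$\mathbb E\|\mathbf e_{k+1}\|^2\le(1-p)\,\mathbb E\Big[\|\mathbf e_k\|^2+\frac{\delta^2}{b}\|\mathbf w_{k+1}-\mathbf w_k\|^2\Big].$$

**Theorem 1.** Let Assumption 1 hold and let $K=\lceil96\delta\Delta/\varepsilon^2\rceil$. A uniformly chosen iterate among $\mathbf w_1,\dots,\mathbf w_K$ is an $(\varepsilon,(2+\theta)\delta)$-point with probability at least $3/4$. Algorithm 1 uses $O(K)$ rounds and, in expectation,

$$O\Big(M+\frac{\sqrt M\,\delta\Delta}{\theta\varepsilon^2}\Big)$$

client contacts, each carrying $O(1)$ vectors.

### 4.2 SMALLER TOLERANCES

Part (a) below is the usual negative-curvature argument combined with Lemma 1. Part (b) first uses the clients' global view of their losses to reduce the gap that part (a) has to close.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let all clients participate and exchange Hessians.

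**(a)** For every $\gamma>0$, an $(\varepsilon,\gamma)$-point can be found deterministically in $O\big(1+\delta\Delta/\varepsilon^2+\rho^2\Delta/\gamma^3\big)$ rounds.

**(b)** If $\delta<\gamma\le2\delta$ and clients minimize (1) globally, the number of rounds can be taken to be

$$O\left(1+\frac{\delta}{\gamma-\delta}\cdot\frac{\delta\Delta}{\varepsilon^2}+\sqrt{\frac{\rho^2\Delta}{(\gamma-\delta)^3}}\right).$$

## 5 LOWER BOUNDS

Both lower bounds encode the following search problem. Take a complete $N$-ary tree of depth $n=2R+2$. Each non-leaf node $u$ has an independent random *seed* $\xi_u$ with finite range, which determines a set of *allowed* children. Client 1 holds the seeds at even depths, including the root, and client 2 holds the others. A node is *valid* if every non-root node on its path from the root is allowed.

**Lemma 3.** Let $L\ge1$, and suppose each child is allowed with probability at most $\pi\le L^{-1}(2RB)^{-20R}$. After $R$ rounds of $B$-bit messages, let a designated client list at most $L$ leaves. The list contains a valid leaf with probability at most $1/4$.

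The next lemma lets a client privately choose its curvature from an interval of length almost $2$, while the heterogeneity stays at most $1$.

**Lemma 4.** Let $P_1,P_2$ be complementary orthogonal projections, let $c\in\mathbb R$, and let $f=H_0+H_1+H_2$. Suppose that, at every point and for $m=1,2$,

$$\nabla^2H_m=cP_m+A_m+E_m,\qquad A_m=P_mA_mP_m,\quad\|A_m\|\le1-\theta,\quad\|E_m\|\le\theta/2.$$

Then $f=(f_1+f_2)/2$, where $f_m$ is determined by $H_0$, $H_m$, $c$ and the projections, and $\|\nabla^2f_m-\nabla^2f\|\le1$.

**Theorem 3.** Let $\gamma<2\delta$. There is a constant $C$, depending only on $\gamma/\delta$, with the following property. For all $R,B,\Delta$, there is a distribution of two-client problems satisfying Assumption 1 in dimension

$$d\le CR^2\ln(2RB)$$

on which every $(R,B)$-protocol outputs a point with $\nabla^2f\succeq-\gamma I$ with probability at most $1/4$. These problems have $\|\nabla^2f_m\|\le7\delta$, and they satisfy Assumption 2 with $\rho^2\Delta/\delta^3\le d^{CR}$.

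Theorem 3 places no condition on the gradient. For $B=\mathrm{poly}(d)$, it gives both lower bounds in the middle row of the table.

**Theorem 4.** For every $\vartheta\in(0,1/2]$, there are $c,C>0$ with the following property. Suppose that

$$\gamma\le(1-\vartheta)\delta\qquad\text{and}\qquad1\le R\le c\,\frac{\rho^2\Delta}{\gamma^3}.$$

For all $B$ and $\varepsilon$, there is a distribution of two-client problems satisfying Assumptions 1 and 2 in dimension

$$d\le CR^5(1+\varepsilon\rho/\gamma^2)^7\ln(2RB)$$

on which every $(R,B)$-protocol outputs an $(\varepsilon,\gamma)$-point with probability at most $1/4$. Moreover, each $\nabla^2f_m$ is $\rho$-Lipschitz and has norm at most $C\gamma$.

Thus, below $\delta$, unlimited local computation does not improve the order of the curvature term of cubic regularization.

## 6 CONCLUSION

The smoothness-free guarantee of SABER extends to negative curvature for every $\gamma>2\delta$, and no protocol extends it to any $\gamma<2\delta$. The dependence on $\rho$ is at most linear for $\gamma>\delta$ and is quadratic for $\gamma<\delta$.

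We have not determined the exact rate for $\delta<\gamma<2\delta$, which lies between $\log T/\log\log T$ and $\sqrt T$, or the rates at the two endpoints. We also give no bound on local computation. In particular, the global minimization in Theorem 2(b) can be intractable.

## REFERENCES

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. arXiv:2006.13476, 2020.

Y. Babichenko, S. Dobzinski, and N. Nisan. The communication complexity of local search. *STOC*, 2019.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

X. Jiang, A. Rodomanov, and S. U. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.

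Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

K. Mishchenko, R. Li, H. Fan, and S. Venieris. Federated learning under second-order data heterogeneity. Preprint, 2024.

T. Murata and T. Suzuki. Escaping saddle points with bias-variance reduced local perturbed SGD for communication efficient nonconvex distributed learning. *NeurIPS*, 2022.

Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 2006.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

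Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

## A THEORY

### A.1 PROOF OF LEMMA 1

*Proof.* Let $\mathbf e=\nabla f(\mathbf w)-\mathbf v$, and define $h$ by

$$\phi(\mathbf x)-\phi(\mathbf w)=f(\mathbf x)-f(\mathbf w)+h(\mathbf x)-\langle\mathbf e,\mathbf x-\mathbf w\rangle.\tag{2}$$

Then $h(\mathbf w)=0$, $\nabla h(\mathbf w)=0$, and

$$\theta\delta I\preceq\nabla^2h\preceq(2+\theta)\delta I.$$

Since $f$ is bounded below, $\phi$ is coercive and attains its minimum. At a local minimizer we have $\nabla^2f\succeq-\nabla^2h$, which is the curvature claim, and $\nabla h(\mathbf w^+)=\mathbf e-\nabla f(\mathbf w^+)$.

Write $\mathbf s=\mathbf w^+-\mathbf w$. Strong convexity gives $h(\mathbf w^+)\ge\theta\delta\|\mathbf s\|^2/2$. Since $h$ is nonnegative and $3\delta$-smooth, we also have $h\ge\|\nabla h\|^2/(6\delta)$. Averaging the two bounds gives

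$$h(\mathbf w^+)\ge\frac{\theta\delta}{4}\|\mathbf s\|^2+\frac{\|\nabla f(\mathbf w^+)\|^2}{24\delta}-\frac{\|\mathbf e\|^2}{12\delta}.$$

Substitute this into (2) and use $\langle\mathbf e,\mathbf s\rangle\le\frac{\theta\delta}{8}\|\mathbf s\|^2+\frac{2}{\theta\delta}\|\mathbf e\|^2$. □

### A.2 PROOF OF LEMMA 2

*Proof.* With probability $p$, the new error is zero. Otherwise, conditionally on the past and on $\mathbf w_{k+1}$, the difference $\mathbf e_{k+1}-\mathbf e_k$ is an average of $b$ independent centered vectors. By Assumption 1, each has norm at most $\delta\|\mathbf w_{k+1}-\mathbf w_k\|$. Expanding the square proves the claim. □

### A.3 PROOF OF THEOREM 1

*Proof.* Define

$$\mathcal L_k\stackrel{\text{def}}{=}f(\mathbf w_k)+\frac{3}{\theta\delta p}\|\mathbf e_k\|^2.$$

Lemmas 1 and 2 give

$$\mathbb E[\mathcal L_{k+1}-\mathcal L_k]\le-\frac{\mathbb E\|\nabla f(\mathbf w_{k+1})\|^2}{24\delta}+\Big(\frac{3\delta(1-p)}{\theta pb}-\frac{\theta\delta}{8}\Big)\mathbb E\|\mathbf w_{k+1}-\mathbf w_k\|^2.$$

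Either $p=1$ or $pb\ge25/\theta^2$, so the last coefficient is nonpositive. Summing and using $\mathbf e_0=0$, we get

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\mathbf w_k)\|^2\le\frac{24\delta\Delta}{K}\le\frac{\varepsilon^2}{4}.$$

Markov's inequality gives the gradient condition, and Lemma 1 gives the curvature condition at all of these iterates. Initialization contacts $M$ clients. Each iteration contacts at most $1+2\min\{M,b\}$ clients in expectation. □

### A.4 PROOF OF THEOREM 2

*Proof.* **(a)** Repeat the following iteration. Take a local step with $\theta=1$ and the exact gradient, then collect $\nabla f$ and $\nabla^2f$ at the new point. Stop if it is an $(\varepsilon,\gamma)$-point.

If the gradient norm exceeds $\varepsilon$, the local step has decreased $f$ by at least $\varepsilon^2/(24\delta)$. Otherwise, there is a unit eigenvector $\mathbf u$ with eigenvalue below $-\gamma$ and $\langle\nabla f,\mathbf u\rangle\le0$. Move by $t\mathbf u$ with $t=2\gamma/\rho$. This changes $f$ by at most

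$$-\frac{\gamma t^2}{2}+\frac{\rho t^3}{6}=-\frac{2\gamma^3}{3\rho^2}.$$

No step increases $f$, so the bound follows.

**(b)** Let $\theta=(\gamma-\delta)/(3\delta)\le1/3$ and

$$\tau=\min\Big\{\frac{\theta\varepsilon^2}{32\delta},\ \frac{\sqrt{\Delta(\theta\delta)^3}}{\rho}\Big\}.$$

In the first phase, every client minimizes (1) globally with $\mathbf v=\nabla f(\mathbf w)$. If some client decreases its subproblem by more than $\tau$, we move to its minimizer and repeat. By Lemma 1, there are at most $\Delta/\tau$ moves.

Let $\mathbf w$ be the point where this phase ends. The linear corrections in (1) average to zero over the clients. Averaging the $M$ subproblems therefore gives

$$f(\mathbf x)+\frac{(1+\theta)\delta}{2}\|\mathbf x-\mathbf w\|^2\ge f(\mathbf w)-\tau\qquad\text{for all }\mathbf x.\tag{3}$$

In the second phase, add $\frac{(1+2\theta)\delta}{2}\|\mathbf x-\mathbf w\|^2$ to every loss, and call the new average $g$. This changes neither $\delta$ nor $\rho$, and $g(\mathbf w)-\inf g\le\tau$ by (3). Starting at $\mathbf w$, use part (a) to find an $(\varepsilon/2,\theta\delta)$-point $\mathbf x$ of $g$.

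We have $g(\mathbf x)\le g(\mathbf w)$, so (3) implies $\|\mathbf x-\mathbf w\|^2\le2\tau/(\theta\delta)$. Hence

$$\|\nabla f(\mathbf x)\|\le\frac\varepsilon2+2\delta\sqrt{\frac{2\tau}{\theta\delta}}\le\varepsilon,\qquad\nabla^2f(\mathbf x)\succeq-(1+3\theta)\delta I=-\gamma I.$$

The two phases take $O\big(1+\Delta/\tau+\rho^2\tau/(\theta\delta)^3\big)$ rounds. Substituting $\tau$ completes the proof. □

### A.5 PROOF OF LEMMA 3

*Proof.* Fix the protocol's randomness, and let $\Pi_j$ be the transcript of the first $j$ rounds. The inputs that produce a given transcript form a product set. Therefore the two clients' seed collections remain independent given $\Pi_j$.

Set $\alpha=1/(12(R+1))$ and $L_{R+1}=L$. For $j=R,\dots,0$, define

$$\tau_j=\frac{\alpha}{3L_{j+1}},\qquad L_j=\frac{2RB}{\alpha\tau_j}.$$

Then $\tau_j\ge\tau_0=\frac{\alpha}{3L}\big(\frac{\alpha^2}{6RB}\big)^R\ge\pi$.

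Let $\mathcal H_j$ be the set of nodes $u$ for which the law of $\xi_u$ given $\Pi_j$ has relative entropy greater than $\tau_j$ with respect to its prior. Since the seeds are independent,

$$\sum_uI(\xi_u;\Pi_j)\le H(\Pi_j)\le2RB.$$

Thus $\mathbb E|\mathcal H_j|\le2RB/\tau_j$, and $\mathbb P(|\mathcal H_j|>L_j)\le\alpha$. For $u\notin\mathcal H_j$, the variational formula for relative entropy bounds the conditional probability that a given child is allowed by

$$\tau_j+\ln(1+(e-1)\pi)\le3\tau_j.\tag{4}$$

Let $\mathcal E_j$ be the event that $\mathcal H_j$ contains a valid node of depth at least $2j$. Suppose that $\mathcal S$ is a set of at most $L_{j+1}$ nodes of depth at least $2j+2$, determined by $\Pi_j$ and one client's seeds. We claim that

$$\mathbb P(\mathcal S\text{ contains a valid node and }\mathcal E_j\text{ fails})\le\alpha.\tag{5}$$

Condition on $\Pi_j$ and on that client's seeds. Each $v\in\mathcal S$ has an ancestor $u$ at depth $2j$ or $2j+1$ whose seed belongs to the other client. If $v$ is valid and $\mathcal E_j$ fails, then $u\notin\mathcal H_j$ and the child of $u$ leading to $v$ is allowed. Conditional independence, (4) and a union bound give (5).

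The nodes of $\mathcal H_{j+1}$ whose seeds belong to a given client are determined by $\Pi_j$ and that client's next message. Apply (5) to those of depth at least $2j+2$, replacing the set by the empty set if it has more than $L_{j+1}$ elements. Doing this for both clients gives

$$\mathbb P(\mathcal E_{j+1})\le\mathbb P(\mathcal E_j)+3\alpha\qquad(j<R).$$

Since $\mathcal H_0$ is empty, $\mathbb P(\mathcal E_R)\le3R\alpha$. Finally, apply (5) with $j=R$ to the output list. The success probability is at most $(3R+1)\alpha\le1/4$. □

### A.6 PROOF OF LEMMA 4

*Proof.* Let $Q(\mathbf w)=\frac c2(\|P_1\mathbf w\|^2-\|P_2\mathbf w\|^2)$, and set

$$f_1=H_0+2H_1-Q,\qquad f_2=H_0+2H_2+Q.$$

Their average is $f$, and

$$\nabla^2(f_1-f)=-\nabla^2(f_2-f)=A_1-A_2+E_1-E_2.$$

The matrices $A_1$ and $A_2$ act on orthogonal subspaces, so $\|A_1-A_2\|\le1-\theta$. □

### A.7 PROOF OF THEOREM 3

*Proof.* Dividing the losses by $\delta$, we may take $\delta=1$. Let $\theta=(2-\gamma)/6$, $J=\lceil2/\theta\rceil$ and $\ell=\lceil20JR\ln(2RB)\rceil$. Constants below depend only on $\theta$.

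**The tree.** Label the children of each node by $\mathbb Z_J^\ell$, and draw each seed uniformly from $\mathbb Z_J^\ell$. A child is allowed if its label differs from the seed in every coordinate. This has probability $(1-1/J)^\ell$, so Lemma 3 applies with $L=1$.

**The losses.** Put $\alpha=\theta/9$. Obtain $\zeta$ by mollifying the indicator of $[-\frac12,\frac12]+J\mathbb Z$ at radius $\alpha$. Its $J$ integer translates form a partition of unity. Let $\zeta_0:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to $1$ within distance $\alpha$ of $\mathbb Z+\frac12$, and with mean $\bar\zeta_0\le3\alpha$. There are smooth periodic functions $\varphi,\varphi_0$ with

$$\varphi''=-(2-2\theta)(\zeta-1/J),\qquad\varphi_0''=-3(\zeta_0-\bar\zeta_0),$$

because both right-hand sides have mean zero. Note that $\varphi''\le\theta$ and $\varphi_0''\le\theta$.

Let $d=n\ell$, and split $\mathbf w$ into $n$ blocks of size $\ell$. Put $y_{t,i}=w_{t,i}/r_t$, where $r_t=r_1\mu^{t-1}$ and $\mu<1$. For a node $u$ of depth $t-1$ with labels $u_1,\dots,u_{t-1}$, let

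$$\zeta_u(\mathbf y)=\prod_{s<t}\prod_{i\le\ell}\zeta(y_{s,i}-u_{s,i}).$$

Define $H_0=\sum_{t,i}r_t^2\varphi_0(y_{t,i})$ and, for $m=1,2$,

$$H_m=\sum_{t\equiv m\ (\mathrm{mod}\ 2)}r_t^2\sum_{u:\,\mathrm{depth}(u)=t-1}\zeta_u(\mathbf y)\sum_{i\le\ell}\varphi(y_{t,i}-\xi_{u,i}).$$

The function $H_m$ depends only on the seeds of client $m$. Set $f=H_0+H_1+H_2$.

**The assumptions.** At each depth, the $\zeta_u$ sum to one. By their product form, $\sum_u|\partial\zeta_u|\le C$ for every partial derivative $\partial$ in $\mathbf y$ of order at most three.

A second derivative in $\mathbf w$ of the $t$-th summand that involves an earlier block carries a factor $r_t^2/(r_sr_{s'})\le\mu$. Together, these derivatives form a matrix $E_m$ of norm at most $Cd^2\mu$. Choose $\mu=c/d^2$ so that $\|E_m\|\le\theta/2$.

The rest of $\nabla^2H_m$ is diagonal and supported on the blocks of parity $m$. Its entries are convex combinations of values of $\varphi''$, which lie in a fixed interval of length $2-2\theta$. Lemma 4 therefore provides losses $f_1,f_2$ with heterogeneity at most $1$. They satisfy $\|\nabla^2f_m\|\le3+2+\theta+1\le7$.

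We have $|f|\le Cdr_1^2$, so $r_1^2=c\Delta/d$ gives the required gap. The third derivative has norm at most $Cd^3/r_n$, which gives $\rho^2\Delta\le d^{CR}$.

**The reduction.** Suppose that $\nabla^2f(\mathbf w)\succeq-\gamma I$. If some $y_{t,i}$ were within $\alpha$ of a half-integer, the corresponding diagonal entry would be at most $-3+3\theta<-\gamma$. Hence rounding $\mathbf y$ modulo $J$ defines a leaf, and $\zeta_u(\mathbf y)=1$ for each of its ancestors.

If this leaf were invalid, some $y_{t,i}$ would round to $\xi_{u,i}$, where $u$ is the ancestor at depth $t-1$. The corresponding diagonal entry would be at most

$$\theta+(-2+3\theta)+\theta<-\gamma.$$

Thus the leaf is valid, and Lemma 3 finishes the proof. □

### A.8 PROOF OF THEOREM 4

*Proof.* Let $\theta=\vartheta/15$ and $a=1-5\theta$. We first construct problems with heterogeneity $1$, curvature tolerance $1-15\theta$, and an arbitrary gradient tolerance $\bar\varepsilon$. Constants depend only on $\theta$.

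**Step 1: scalar functions.** Fix a smooth, concave, nondecreasing $s:[0,\infty)\to[0,1]$ with $s(t)=t$ for $t\le1-\theta$ and $s(t)=1$ for $t\ge2$. For a small $\kappa>0$, choose a smooth even $q$ such that

$$q=0\text{ on }[-\kappa,\kappa],\qquad0\le q''\le2,\qquad q''=2\text{ outside }[-2\kappa,2\kappa].$$

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Define

$$\psi=s\circ q,\qquad\sigma(t)=4s(t/4),\qquad\beta(z)=(z^2-q(z))\chi(z).$$

For $z\ge0$, we have $0\le2z-q'(z)\le\min\{2z,4\kappa\}$. It follows that, for small $\kappa$ and $z\ge0$,

$$0\le\psi'\le q'\le2z,\qquad\psi\le z^2,\qquad\psi=1\text{ for }z\ge2,\qquad\beta\ge0,\qquad|\beta'|\le2z.$$

Moreover, with $C$ independent of $\kappa$,

$$|\psi'|+|\psi''|\le C,\qquad|\beta|+|\beta'|+|\beta''-(2-q'')|\le C\kappa.\tag{6}$$

Every $O(\kappa)$ below also has a constant independent of $\kappa$. We fix $\kappa$ small enough in terms of $\theta$.

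**Step 2: a function on the tree.** Each seed now allows one uniformly chosen child out of $N$. The valid nodes therefore form a single path.

Call a non-root node *marked* if it and all its non-root ancestors of the same depth parity are allowed. Let $\mathcal M_1$ and $\mathcal M_2$ be the marked nodes at odd and even depths, and let $\mathcal M$ be their union. Client $m$ knows $\mathcal M_m$. Write $v^-$ for the parent of $v$, and $v^+$ for its unique marked child if it has one. If a node and its parent are both marked, the node is valid. Consequently,

$$\text{an invalid marked node has an unmarked non-root parent and no marked child.}\tag{7}$$

Give each non-root node a variable $z_v$. Write $\psi_v=\psi(z_v)$, with $\psi_{\rm root}=1$, and $S_v=\sum_{u:\,u^-=v}\psi_u$. Define

$$\Phi_0(\mathbf z)=a\sum_{v\ne\mathrm{root}}\Big[q(z_v)-\psi_v+\tfrac12(1-\psi_v)\sigma(S_v)\Big],$$

$$\Phi_m(\mathbf z)=-a\sum_{v\in\mathcal M_m}\big[q(z_v)+\psi_{v^-}\beta(z_v)\big],\qquad m=1,2,$$

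and let $\Phi=\Phi_0+\Phi_1+\Phi_2$.

The second and third derivatives of these functions have operator norm at most $C$, independently of $N$ and $n$. Indeed, the derivatives of $\sigma$ vanish when $S_v\ge8$. When $S_v\le8$, the inequality $(\psi')^2\le2\|\psi''\|_\infty\psi$ bounds $\|\nabla S_v\|$, while the higher derivatives of $S_v$ are diagonal and bounded. So each summand has bounded second and third derivatives, and each variable occurs in at most four summands.

For fixed $m$, the pairs $(v^-,v)$ with $v\in\mathcal M_m$ are disjoint. By (6),

$$\nabla^2\Phi_m=-aY_m+O(\kappa).\tag{8}$$

Here $Y_m$ is diagonal and supported on $\mathcal M_m$, with entries $q''(z_v)+\psi_{v^-}(2-q''(z_v))\in[0,2]$.

**Step 3: embedding in $\mathbb R^d$.** With a constant $C_1\ge1$ fixed in Step 4 and a small constant $c_0$, set

$$D=2C_1\sqrt n(1+\bar\varepsilon),\qquad D'=De^{1/\kappa},\qquad L=\lceil2D'^2/\kappa^2\rceil,\qquad\mu=c_0/D',\qquad N=L(2RB)^{20R}.$$

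Split $\mathbb R^d$ into two halves, with projections $P_1,P_2$. Choose unit vectors $\mathbf u_v$, in the first half for odd depths and in the second for even depths, whose pairwise inner products are at most $\mu/(2L+1)$ in absolute value. By Hoeffding's inequality for random sign vectors, this is possible with

$$d=O(L^2\mu^{-2}n\ln N)=O\big(R^5(1+\bar\varepsilon)^7\ln(2RB)\big).$$

These vectors are fixed and public. Any $2L+1$ of them have a Gram matrix within $\mu$ of the identity.

Put $z_v=\langle\mathbf u_v,\mathbf w\rangle$, $F_i(\mathbf w)=\Phi_i(\mathbf z)$ and $F=F_0+F_1+F_2$. Suppose $\|\mathbf w\|\le D'$, and call $v$ *active* if $|z_v|\ge\kappa$. At most $L$ nodes are active, since otherwise $(L+1)\kappa^2\le(1+\mu)D'^2$.

Let $\mathcal A$ consist of the active nodes, their marked children, and the marked child of the root. Then $|\mathcal A|\le2L+1$. Near $\mathbf w$, each $F_i$ depends only on $\mathbf z_{\mathcal A}=U^\top\mathbf w$, where $U$ has columns $\mathbf u_v$, $v\in\mathcal A$, and $\|U^\top U-I\|\le\mu$. Thus the second and third derivatives of $F_i$ are bounded by $C$ on this ball. Both $F_i$ and $\nabla F_i$ vanish at the origin. In particular, $F\le\Lambda\|\mathbf w\|^2$ on the ball for a constant $\Lambda>0$.

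Let $\omega(\mathbf w)=\omega_0(\kappa\ln(\|\mathbf w\|/D))$, where $\omega_0$ is a fixed smooth nonincreasing function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Then $\|\nabla^j\omega\|=O(\kappa)/\|\mathbf w\|^j$ for $j=1,2,3$. Define

$$f(\mathbf w)=\tfrac12\|\mathbf w\|^2+(1-\omega)\Lambda\|\mathbf w\|^2+\omega F(\mathbf w).$$

Take $H_m=\omega F_m$ for $m=1,2$. The remainder $H_0$ does not depend on the seeds. By (8), the product rule and $\mu\le\kappa$, the matrix $\nabla^2H_m$ is within $O(\kappa)$ of a matrix between $-2aP_m$ and $0$. Lemma 4 applies with $c=-a$. It gives losses with heterogeneity at most $1$, whose second and third derivatives are bounded by $C$ everywhere.

**Step 4: a small gradient implies a small norm.** We claim that

$$\|\mathbf w\|\le C_1\sqrt n\,(1+\|\nabla f(\mathbf w)\|)\qquad\text{for all }\mathbf w.\tag{9}$$

For $\|\mathbf w\|\ge D'$, this holds because $\nabla f=(1+2\Lambda)\mathbf w$. Otherwise, $F\le\Lambda\|\mathbf w\|^2$ and $\nabla\omega$ is a nonpositive multiple of $\mathbf w$. Hence

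$$\nabla f=\lambda\mathbf w+\omega U\nabla_{\mathcal A}\Phi\qquad\text{for some }\lambda\ge1.\tag{10}$$

The function $\Phi$ is even in each variable, so it suffices to estimate $\partial_v\Phi$ when $z_v\ge0$. With $\beta(z_{v^+})=0$ if $v$ has no marked child,

$$\frac{\partial_v\Phi}{a}=\mathbf 1_{v\notin\mathcal M}\,q'(z_v)-\mathbf 1_{v\in\mathcal M}\,\psi_{v^-}\beta'(z_v)-\psi'(z_v)\Big[1-\tfrac12(1-\psi_{v^-})\sigma'(S_{v^-})+\tfrac12\sigma(S_v)+\beta(z_{v^+})\Big].$$

In particular, $|\partial_v\Phi|\le C|z_v|$. Let $g_v=\lambda z_v+\omega\,\partial_v\Phi$. Multiplying (10) by $U^\top$ gives, for small $c_0$,

$$\|\mathbf g_{\mathcal A}\|\le2\|\nabla f\|+C\mu D'\le G\stackrel{\text{def}}{=}1+2\|\nabla f\|.$$

Call $v\in\mathcal A$ *controlled* if $|g_v|\ge\theta|z_v|$. Then

$$\sum_{v\text{ controlled}}z_v^2\le G^2/\theta^2.\tag{11}$$

Let $W_v$ be the sum of $\psi_u$ over the unmarked children of $v$, so that $S_v\le1+W_v$. A node $v\in\mathcal A$ is controlled whenever $\partial_v\Phi\ge-a(1+4\theta)z_v$, because $a(1+4\theta)\le1-\theta$. This holds in each of the following cases.

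1. If $z_v\ge2$, then $\psi'(z_v)=0$ and $\partial_v\Phi\ge-O(\kappa)$.
2. If $v$ is unmarked and $W_v\le\theta$, then $\psi'\le q'\le2z_v$ gives $\partial_v\Phi\ge-a(1+\theta+O(\kappa))z_v$.
3. If $v$ is marked and invalid, and $W_v,W_{v^-},\psi_{v^-}\le\theta$, then $\sigma'(S_{v^-})=1$. By (7), the square bracket is at most $\frac12+\theta$. So $\partial_v\Phi\ge-a(1+4\theta)z_v$.

We now count the other nodes. Call a non-root node *heavy* if $W_v>\theta$. If a heavy node has no heavy child, its active unmarked children are controlled by case 2, and they contribute more than $\theta$ to (11). There are therefore at most $G^2/\theta^3$ such nodes. Every heavy node is one of them or an ancestor of one, so at most $nG^2/\theta^3$ nodes are heavy.

An unmarked node with $\psi_v>\theta$ is either heavy or contributes more than $\theta$ to (11). There are at most $(n+1)G^2/\theta^3$ such nodes.

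By cases 2 and 3 and by (7), an uncontrolled node of $\mathcal A$ is valid, is heavy, is the marked child of a heavy node, or is the marked child of an unmarked node with $\psi>\theta$. Thus there are at most $CnG^2$ uncontrolled nodes, and each has $|z_v|<2$ by case 1. Together with (11), this gives $\|\mathbf z_{\mathcal A}\|\le C\sqrt n\,G$.

Finally, (10) gives $\|\mathbf w\|\le\|\nabla f\|+C\|\mathbf z_{\mathcal A}\|$. This proves (9) with a constant $C_1$ that does not depend on $D$.

Since $f$ is coercive, it has a minimizer, whose norm is at most $C_1\sqrt n$ by (9). As $|f(\mathbf w)|\le C\|\mathbf w\|^2$, we also obtain

$$f(0)-\inf f\le Cn.\tag{12}$$

**Step 5: every solution reveals the valid leaf.** Let $\mathbf w$ be an $(\bar\varepsilon,1-15\theta)$-point. By (9), $\|\mathbf w\|\le D/2$, so $\omega=1$ near $\mathbf w$.

Suppose that some valid non-root node has $q(z_v)<1-\theta$, and take the first such node $v$ on the path. Then $\psi_{v^-}\ge1-\theta$, so $v\in\mathcal A$. Near $z_v$, we have $\psi=q$ and $\beta''=2-q''$.

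In $\partial_v^2\Phi$, the terms involving the children of $v$ contribute

$$-a\,q''(z_v)\big(\tfrac12\sigma(S_v)+\beta(z_{v^+})\big)\le0.$$

By concavity of $\sigma$, the term containing $S_{v^-}$ contributes at most $a\theta$. Therefore

$$\partial_v^2\Phi\le a\theta-a\big[q''+\psi_{v^-}(2-q'')\big]\le a\theta-2a(1-\theta)\le-2+13\theta.$$

The vector $U^\top\mathbf u_v$ is within $\mu$ of the $v$-th coordinate vector. For small $c_0$, this gives

$$\mathbf u_v^\top\nabla^2f(\mathbf w)\,\mathbf u_v\le-1+13\theta+C\mu<-(1-15\theta),$$

a contradiction.

Hence the valid leaf is active. A client that outputs $\mathbf w$ can list the at most $L$ active leaves, using the empty list if $\|\mathbf w\|>D$. By Lemma 3, the protocol succeeds with probability at most $1/4$.

**Step 6: scaling.** Let $\delta'=\gamma/(1-\vartheta)\le\min\{\delta,2\gamma\}$ and $r=C\delta'/\rho$. Replace each loss by $\delta'r^2f_m(\mathbf w/r)$.

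For large enough $C$, the new Hessians are $\rho$-Lipschitz. Their norms are $O(\gamma)$, and the heterogeneity is at most $\delta$. By (12), the gap is $O(R\gamma^3/\rho^2)$, which is at most $\Delta$ when $c$ is small.

An $(\varepsilon,\gamma)$-point of the scaled problem corresponds to an $(\bar\varepsilon,1-15\theta)$-point of the original one, where $\bar\varepsilon=\varepsilon/(\delta'r)\le\varepsilon\rho/\gamma^2$. The dimension bound follows from Step 3. □
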